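\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gK}{\mathcal{K}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{\Large The Complexity of Limited Anticipation\\ in Stackelberg Congestion Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who sets tolls or expands roads must reckon with the travelers' response. Li et al.\ (2022) proposed to lighten this Stackelberg congestion game (SCG) by letting the planner anticipate only $T$ steps of the imitative logit dynamic. Their model lies between the classical Cournot approximation ($T=0$) and the SCG itself ($T=\infty$). We ask whether it is in fact easier than the game it replaces, and show that it can be much harder. For every fixed $T\ge1$, finding a first-order solution to constant accuracy is PPAD-complete, in both second-best tolling and continuous network design with box constraints, and for BPR travel times of any fixed degree. Hardness holds on instances whose SCG is a strongly convex program and, in the design case, is solved exactly by the Cournot approximation. The proof rests on a realization theorem: on a single network, the gradients perceived by the planner at horizons $1,\dots,H$ can approximate $H$ arbitrary affine vector fields, while the true optimum stays fixed. Solution quality can therefore vary arbitrarily with the horizon. We also construct two-variable instances whose unique solution is unstable under the accompanying single-loop algorithm, whatever constant step size the planner uses.
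\end{abstract}

\section{Introduction}

Road pricing and network design pit a planner, the leader, against travelers who answer every decision by rerouting until a Wardrop equilibrium (WE) is restored. The resulting bilevel program is called a \emph{Stackelberg congestion game} (SCG). Two of its best known forms are the second-best congestion tolling problem (SCTP) and the continuous network design problem (CNDP). \citet{li2022} attacked both by modeling the travelers' adjustment with the imitative logit dynamic (ILD) and differentiating through it. The faster of their two algorithms, single-loop mirror descent (SilMD), is built on a model called \emph{limited anticipation}. In this model the travelers are at a WE, and the leader best responds on the assumption that a change of decision will be followed by only $T$ steps of ILD.

\subsection{Challenges}

Both SCTP and CNDP are NP-hard \citep{hoefer2008,gairing2017}, so large instances are usually replaced by surrogates. Limited anticipation is an attractive surrogate, because its gradients are cheap and its reported solutions are close to the best known ones. However, it is a fixed-point problem, and it comes with no objective function that an algorithm could be shown to decrease. \citet{li2022} argued that it should improve on the Cournot approximation, in which the leader anticipates nothing. They left open its solution quality and the step sizes for which SilMD converges.

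\subsection{Motivation}

A more basic question seems not to have been raised: \emph{is the limited-anticipation model easier to solve than the SCG it approximates?} There are reasons to expect so. The travelers play a convex potential game. At $T=\infty$ the leader minimizes a function, so descent methods apply. At $T=0$ the CNDP model is even a convex program. To encode a general fixed-point problem, one needs a decision $z_j$ that changes the incentive for $z_i$ without a reciprocal effect, and a network with one class of travelers and separable costs offers no obvious source of such asymmetry.

We find a source in induced demand \citep{downs1962}. A toll can affect a group of travelers for a few days and yet leave their equilibrium unchanged, because other travelers eventually absorb it. A short-sighted leader perceives only the transient. Its size under ILD depends on how the group is currently split between routes, and a second toll can control that split.

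\subsection{Main contributions}

We first prove a realization theorem (Theorem~\ref{thm:real}). Given any affine vector fields, one for each horizon $T=1,\dots,H$, we build a network on which they approximate the gradients perceived by the leader. The true objective is strongly convex, so is the leader's anticipated objective, and ILD converges to a unique WE. The construction covers SCTP and CNDP, with Bureau of Public Roads (BPR) travel times of any degree.

We then settle the complexity of the model (Theorem~\ref{thm:ppad}). For every fixed $T\ge1$ it is PPAD-complete at constant accuracy, hence as hard as finding a Nash equilibrium of a bimatrix game \citep{chen2009}. Hardness persists if the solver may choose any horizon up to $H$. On the hard CNDP instances, no anticipation and full anticipation are both convex programs and have the same solution. The realization theorem also shows that the model can return the best design on any prescribed set of horizons up to $H$ and the worst design on the others.

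Finally, we show that tuning the step sizes cannot make SilMD reliable (Theorem~\ref{thm:silmd}). On an instance with two decision variables, the unique solution is unstable for every constant step size of the leader, and small steps never approach it from the all-zero design. For tolls, reducing the step size of ILD does not help either.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:form} defines the model. Section~\ref{sec:real} presents the realization theorem. Its consequences for the model and for SilMD are drawn in Sections~\ref{sec:complex} and~\ref{sec:silmd}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Notation}

We write $\one$ for the all-one vector, $e_i$ for a unit vector, and $\Pi$ for Euclidean projection. For a matrix $M$, the transpose is $M^\top$, the $T$-th power is $M^T$, and $\|M\|$ is the largest absolute row or column sum. This norm is submultiplicative and dominates the spectral norm $\|M\|_2$. The rows of a Jacobian correspond to the components of the map.

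\section{Related Work}\label{sec:related}

We review Cournot approximations (Section~\ref{sec:r1}), hardness results (Section~\ref{sec:r2}), and truncated and single-loop methods (Section~\ref{sec:r3}).

\subsection{Cournot approximations of SCGs}\label{sec:r1}

\citet{fisk1984} and \citet{friesz1985} observed that alternating between design and traffic assignment solves a Cournot game, and \citet{marcotte1986} related that game to a convex program. The closest follow-up to \citet{li2022} is \citet{li2023}. They proved that the optimality gap of a $T$-step Cournot game decays geometrically in $T$ when the followers' dynamic is a contraction and the leader's true objective is strongly convex, and they proposed first-order methods for solving the game. Their bound concerns exact solutions of a fixed instance as $T$ grows. We fix the range of $T$ and ask how hard a solution is to find.

\subsection{Hardness results}\label{sec:r2}

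The NP-hardness of SCGs concerns global optimality and does not apply to the first-order solutions studied here. Computing a WE is PPAD-hard when costs are class-specific \citep{klimm2020} or nonseparable \citep{griesbach2025}. Our travelers have neither feature, and their WE solves a strongly convex program.

The nearest result in spirit is the PPAD-completeness of performative stability \citep{anagnostides2026}. In our terms it treats $T=0$ with a freely chosen response map, into which a hard problem can be written directly. That route is closed here, since the response must be a WE and $T=0$ is easy. Like them, we pass through affine variational inequalities on a cube, whose hardness is known \citep{bernasconi2024}. We derive the version we need from the \textsc{Pure-Circuit} problem of \citet{deligkas2022}. Our contribution is the realization of these inequalities in road networks, a statement analogous in form to the arbitrariness of excess demand functions \citep{debreu1974}.

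\subsection{Truncated and single-loop methods}\label{sec:r3}

At a WE, the gradient perceived under limited anticipation coincides with the truncated back-propagation gradient of \citet{shaban2019}, who bounded its bias and showed that it can miss the true stationary points. \citet{liu2022} proved convergence of a single-loop incentive design method that uses the untruncated implicit gradient. Multiplicative weights, of which ILD is an instance, can cycle in congestion games when the step size is large \citep{palaiopanos2017}. In our examples ILD converges under every fixed decision, and the failure occurs with arbitrarily small steps of the leader.

\section{Problem Formulation}\label{sec:form}

We follow the setting of \citet{li2022}. The travel time on a link $a$ with flow $x_a$ is either constant or of the BPR form $u_{0,a}(1+0.15\,(x_a/v_a)^\alpha)$, where $v_a$ is the capacity and $\alpha\ge1$ is a fixed integer. The leader controls $n$ links through $z\in\gZ=[0,1]^n$, and each of them has a cap $\bar z_i>0$. In SCTP, the $i$-th link is charged the toll $\bar z_iz_i$. In CNDP, its capacity is raised by $\bar z_iz_i$.

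\subsection{Lower level: congestion game}

Each origin-destination (OD) pair $w$ has a fixed demand and an explicitly listed set of routes $\gK_w$. The route shares form a vector $p$ in a product of simplices $\gP$. The cost $c_k(p;z)$ of route $k$ is its travel time plus tolls. We call $p$ an \emph{$\varepsilon$-WE} if
\[
\sum_{k\in\gK_w}p_kc_k(p;z)-\min_{k\in\gK_w}c_k(p;z)\le\varepsilon\quad\text{for all }w,
\]
and a WE if this holds with $\varepsilon=0$. With step size $r>0$, ILD is the map
\begin{equation}\label{eq:ild}
h_k(p;z)=\frac{p_k\,e^{-rc_k(p;z)}}{\sum_{k'\in\gK_w}p_{k'}\,e^{-rc_{k'}(p;z)}},\qquad k\in\gK_w,
\end{equation}
and $h^{(T)}$ is its $T$-th iterate.

In our networks every OD pair has at most two routes. We then identify $p$ with the vector $y$ of first-route shares of the two-route pairs, and let $\Delta_w(y;z)$ be the cost of the first route minus that of the second. ILD subtracts $r\Delta_w$ from $\log(y_w/(1-y_w))$.

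\begin{lemma}\label{lm:lin}
Let $y^*(z)$ be an interior solution of $\Delta(y;z)=0$ at which $\partial_y\Delta$ is nonsingular. Put $C=\diag(y^*_w(1-y^*_w))$ and $Q=I-rC\,\partial_y\Delta$. Then $\partial_yh=Q$ and $\partial_zh^{(T)}=(I-Q^T)\nabla y^*$ at $(y^*(z);z)$.
\end{lemma}
\begin{proof}
The first identity follows by differentiating the update. The second follows by differentiating $h^{(T)}(y^*(z);z)=y^*(z)$.
\end{proof}

\subsection{Upper level: limited anticipation}

The leader's cost $l(p;z)$ is the total travel time, plus an expansion cost $\sum_iw_i(\bar z_iz_i)^2$ with $w_i>0$ in CNDP. When the WE $p^*(z)$ is unique, the SCG is to minimize $l^*(z)=l(p^*(z);z)$ over $\gZ$. A leader who looks $T$ steps ahead instead evaluates
\[
g^{(T)}(p;z)=l\big(h^{(T)}(p;z);z\big).
\]

\begin{definition}\label{def:sol}
A pair $(z,p)$ is a \emph{$T$-step equilibrium} if $p$ is a WE under $z$ and $z$ minimizes $g^{(T)}(p;\cdot)$ over $\gZ$. It is an \emph{$\varepsilon$-solution} of the $T$-step model if $p$ is an $\varepsilon$-WE under $z$ and
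\[
(z_i-z_i')\,\partial_{z_i}g^{(T)}(p;z)\le\varepsilon\quad\text{for all $i$ and all }z_i'\in[0,1].
\]
\end{definition}

The first notion is the model of \citet{li2022}, and the second is the local relaxation that SilMD pursues. A $0$-solution always exists by Brouwer's theorem. We call
\[
F_T(z)=\nabla_zg^{(T)}(p;z)\big|_{p=p^*(z)}
\]
the \emph{perceived gradient}. In the setting of Lemma~\ref{lm:lin},
\begin{equation}\label{eq:F}
F_T=\nabla_zl+\big[(I-Q^T)\nabla y^*\big]^\top\nabla_yl .
\end{equation}

The case $T=0$ is vacuous in SCTP, where $l$ does not depend on $z$. In CNDP it is covered by an observation that goes back to \citet{marcotte1986}.

\begin{proposition}\label{prop:zero}
In CNDP, the $0$-step equilibria are the minimizers of a convex function on $\gZ\times\gP$.
\end{proposition}
\begin{proof}
Take $(\alpha+1)\sum_a\int_0^{x_a}u_a$ plus the expansion cost, where $u_a$ is the travel time function. This function is jointly convex because $x^{\alpha+1}/v^\alpha$ is. Its gradient in $z$ equals $\nabla_zl$, and its minimizers in $p$ are the WEs.
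\end{proof}

\section{Realization of Affine Fields Through ILD}\label{sec:real}

We first describe an idealized gadget (Section~\ref{sec:gadget}) and then state what a network of such gadgets can do (Section~\ref{sec:thm}). Rescaling all costs lets us take $r=1$ in the construction.

\subsection{A gadget built on induced demand}\label{sec:gadget}

We call the controlled links \emph{gates}, and write $\pi_i$ for the change in the cost of gate $i$ caused by the leader. A gadget of \emph{type} $(i,j)$, with $i\ne j$, has three links $\mathsf S,\mathsf P,\mathsf B$ of its own and two OD pairs of unit demand:
\begin{center}
\begin{tabular}{cccc}
\toprule
OD pair & first route & second route & reference share\\
\midrule
1 & $\mathsf S$, gate $i$ & $\mathsf P$, gate $j$ & $\bar y_1\in\{1/3,\,2/3\}$\\
2 & $\mathsf S$, gate $i$ & $\mathsf B$ & $\bar y_2=1/2$\\
\bottomrule
\end{tabular}
\end{center}
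Put $\xi=y-\bar y$, and call $s=1-2\bar y_1=\pm1/3$ the \emph{skew}. In the idealized gadget, the travel times on $\mathsf S$ and $\mathsf P$ have slope $\lambda\in(0,1]$, called the \emph{speed}, and the other links are uncongested. The two routes of each pair cost the same at $\xi=0$ and $\pi=0$. Thus
\begin{equation}\label{eq:gadget}
\Delta=\lambda J\xi+\begin{pmatrix}\pi_i-\pi_j\\ \pi_i\end{pmatrix},\qquad J=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\end{equation}
For small prices, the equilibrium is
\begin{equation}\label{eq:geq}
\lambda\xi_1^*=\pi_j,\qquad \lambda\xi_2^*=-\pi_i-\pi_j .
\end{equation}
The price $\pi_i$ has no lasting effect on pair~1, because pair~2 absorbs it.

By adding \emph{captive} travelers, who have only one route, we will give the leader's cost a term $\tau\lambda\xi_1$ with any desired \emph{weight} $\tau$. Let $\phi_T(y;\pi_i,\pi_j)$ be the value of $\lambda\xi_1$ after $T$ steps of ILD from $y$. Let $f_T(\pi_i,\pi_j)$ be the gradient of $\phi_T$ in the prices, evaluated at the equilibrium \eqref{eq:geq}.

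\begin{lemma}\label{lm:gadget}
For each $T\ge1$ there are polynomials $P_T,R_T,S_T$ with rational coefficients, of degrees exactly $T$, $T-1$ and $T-1$, such that the following hold.
\begin{enumerate}
\item[(i)] The vector $f_T(0)$ is the same for both skews, and its second component is $P_T(\lambda)$.
\item[(ii)] $\nabla f_T(0)=s\begin{pmatrix}0&R_T(\lambda)\\0&S_T(\lambda)\end{pmatrix}$.
\item[(iii)] $\partial^2_{\pi_i}\phi_T(\bar y;0)=\lambda\big(\tfrac29T^2s+O(\lambda)\big)$ as $\lambda\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gadget}.
\end{proof}

A \emph{twin pair} of weight $\tau$ consists of two gadgets of the same type and speed, one with skew $1/3$ and weight $\tau$, the other with skew $-1/3$ and weight $-\tau$. By \eqref{eq:geq}, their weighted terms cancel at equilibrium, so a fully anticipating leader never sees them. A short-sighted leader does. For example, when $T=1$,
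\[
f_1=\lambda\,y_1^*(1-y_1^*)\begin{pmatrix}-1\\1\end{pmatrix},\qquad y_1^*(1-y_1^*)=\frac29+\frac{s\pi_j}{\lambda}-\frac{\pi_j^2}{\lambda^2},
\]
so the pair adds $\frac23\tau\pi_j(-1,1)^\top$ to the perceived gradient. The incentive for $\pi_i$ depends on $\pi_j$, and there is no reciprocal effect.

\subsection{The realization theorem}\label{sec:thm}

Since the degrees in Lemma~\ref{lm:gadget} increase with $T$, gadgets of different speeds can be combined to control each horizon separately. Given $n\times n$ matrices $A_1,\dots,A_H$, call $i\ne j$ \emph{neighbors} if some $A_T$ has a nonzero entry at $(i,j)$ or $(j,i)$.

\begin{theorem}\label{thm:real}
Fix the application (SCTP or CNDP), integers $\alpha,H,m\ge1$, a rational $r>0$, and $\delta\in(0,1)$. There are constants $\eta,L>0$ and a unit for the leader's cost with the following property. Let $A_T\in[-1,1]^{n\times n}$ and $b_T\in[-1,1]^n$, $T=1,\dots,H$, be rational, and suppose every index has at most $m$ neighbors. Then one can build in polynomial time an instance such that, for all $z,z'\in\gZ$ and $1\le T\le H$:
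\begin{enumerate}
\item[(a)] The network is acyclic, with $O(n)$ links, at most two routes per OD pair, and at most four links per route. The WE $p^*(z)$ is unique and uses every route. ILD converges to it from every $p^0>0$, for every step size in $(0,r]$.
\item[(b)] $\nabla^2l^*(z)\succeq I$ and $\|\eta\nabla l^*(z)+\one\|_\infty\le\delta$. In particular, $\one$ is the best design and $0$ is the worst. In CNDP, the unique $0$-step equilibrium has $z=\one$.
\item[(c)] $\nabla_z^2g^{(T)}(p^*(z);z')\succeq I$. Hence the $0$-solutions are exactly the $T$-step equilibria.
\item[(d)] $\|F_T(z)-A_Tz-b_T\|_\infty\le\delta$ and $\|\nabla F_T(z)-A_T\|\le\delta$.
\item[(e)] If $p$ is an $\varepsilon$-WE under $z$, then $\|\nabla_zg^{(T)}(p;z)-F_T(z)\|_\infty\le L\sqrt\varepsilon$. The same bound holds when $g^{(T)}$ and $F_T$ are defined with any smaller step size.
\end{enumerate}
\end{theorem}
\begin{proof}
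See Appendix~\ref{app:real}.
\end{proof}

The bound $m$ serves only to make the constants independent of $n$, and taking $m=n$ covers dense matrices. For tolls, property (d) also controls all smaller step sizes, because a smaller step acts like a random horizon.

\begin{lemma}\label{lm:mix}
On an SCTP instance of Theorem~\ref{thm:real}, the perceived gradient for horizon $T$ and step size $\beta r$, $0<\beta\le1$, equals $\sum_{t=1}^T\binom Tt\beta^t(1-\beta)^{T-t}F_t$. It is thus a convex combination of $F_1,\dots,F_T$ multiplied by $\omega=1-(1-\beta)^T\in[\beta,T\beta]$.
\end{lemma}
\begin{proof}
The smaller step replaces $Q$ by $(1-\beta)I+\beta Q$. Expand its $T$-th power in \eqref{eq:F} and use $\nabla_zl=0$.
\end{proof}

Two remarks delimit the theorem. First, $H$ cannot be infinite. On each of our instances $Q^T\to0$, so $F_T\to\nabla l^*$ by \eqref{eq:F}. Second, the choice of ILD matters. Take an SCTP instance with $\alpha=1$ and replace ILD by Euclidean projected gradient steps of small size. Then $C$ is replaced by a constant multiple of $I$, and $\nabla_y^2l=2\partial_y\Delta$, so
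\[
\nabla F_T=2(\nabla y^*)^\top(I-Q^T)\,\partial_y\Delta\,\nabla y^*
\]
is constant, symmetric and positive semidefinite. On the same network, the first-order problem becomes a convex quadratic program for every $T$.

\section{Complexity of the Limited-Anticipation Model}\label{sec:complex}

We now apply Theorem~\ref{thm:real} to the cost of finding a solution (Section~\ref{sec:find}) and to the quality of solutions (Section~\ref{sec:quality}).

\subsection{Finding a solution}\label{sec:find}

We write the numerators and denominators of an instance in unary, so that hardness cannot come from long numbers.

\begin{theorem}\label{thm:ppad}
Fix the application, $\alpha$, $r$ and $H$. There is a constant $\varepsilon>0$ such that, for each $T\in\{1,\dots,H\}$, finding an $\varepsilon$-solution of the $T$-step model is PPAD-complete.

The problem remains PPAD-hard when the instance has properties (a)--(c) of Theorem~\ref{thm:real}, its numbers come from a fixed finite set, and the solver chooses $T\in\{1,\dots,H\}$ after seeing it. In SCTP, the solver may also choose any step size $\beta r$ with $0<\beta\le1$, provided the tolerance is scaled to $\beta^2\varepsilon$.
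\end{theorem}
\begin{proof}
See Appendix~\ref{app:ppad}.
\end{proof}

By Proposition~\ref{prop:zero}, a single step of anticipation therefore turns the CNDP model from a convex program into a PPAD-complete problem. By (a)--(c), the difficulty is inherited neither from the SCG nor from the problem that either party faces alone.

\subsection{Solution quality}\label{sec:quality}

Looking further ahead need not improve the decision, even when the equilibrium is unique.

\begin{corollary}\label{cor:any}
Fix the application, $\alpha$, $r$ and $H$.
\begin{enumerate}
\item[(i)] For any rational designs $z^{(1)},\dots,z^{(H)}\in\gZ$ and any $\delta\in(0,1)$, there is an instance with properties (a)--(c) whose $T$-step equilibrium is unique and has $\|z-z^{(T)}\|_\infty\le\delta$, for each $T\le H$.
\item[(ii)] For any $\mathcal S\subseteq\{1,\dots,H\}$, there is such an instance whose unique $T$-step equilibrium is the best design for $T\in\mathcal S$ and the worst design for $T\in\{1,\dots,H\}\setminus\mathcal S$.
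\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $A_T=I$ and $b_T=-z^{(T)}$. By (d), $F_T$ is strongly monotone, so $z=\Pi_{\gZ}(z-F_T(z))$ has one solution. The argument of the projection is within $\delta$ of $z^{(T)}$ in each coordinate. For (ii), take $A_T=0$, with $b_T=-\one$ for $T\in\mathcal S$ and $b_T=\one$ otherwise.
\end{proof}

With $\mathcal S=\emptyset$ in CNDP, the Cournot approximation is exact while every horizon from $1$ to $H$ returns the worst design. When there are many equilibria, one may hope to reach a good one by careful initialization. Identifying what can be gained in this way is also hard.

\begin{corollary}\label{cor:np}
Fix the application, $\alpha$, $r$ and $T\ge1$. On instances with properties (a)--(c), it is NP-hard to approximate within any constant factor the largest saving $l^*(0)-l^*(z)$ attained by a $T$-step equilibrium.
\end{corollary}
\begin{proof}
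See Appendix~\ref{app:np}.
\end{proof}

\section{Instability of the Single-Loop Algorithm}\label{sec:silmd}

With the Euclidean update for the leader that \citet{li2022} implement, SilMD is the iteration
\begin{equation}\label{eq:silmd}
z^{t+1}=\Pi_{\gZ}\big(z^t-\rho_t\nabla_zg^{(T)}(p^t;z^t)\big),\qquad p^{t+1}=h^{(T)}(p^t;z^t).
\end{equation}
Theorem~\ref{thm:ppad} leaves room for slow convergence under suitable step sizes. The next result addresses this possibility without any complexity assumption.

\begin{theorem}\label{thm:silmd}
Fix the application, $\alpha$, $r$ and $H$. There is an instance with $n=2$ and properties (a)--(c) on which the following hold for every $T\in\{1,\dots,H\}$.
\begin{enumerate}
\item[(i)] There is exactly one $0$-solution $(\tilde z,\tilde p)$, and $\tilde z$ is interior.
\item[(ii)] For every constant step size $\rho>0$, the Jacobian of \eqref{eq:silmd} at $(\tilde z,\tilde p)$ has an eigenvalue with real part greater than one.
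\item[(iii)] For every $p^0>0$ there is $\bar\rho>0$ such that the iterates from $(0,p^0)$, with any steps $\rho_t\in(0,\bar\rho]$, satisfy $\|z^t-\tilde z\|_2\ge1/10$ for all $t$. If $\sum_t\rho_t=\infty$, then $z^t$ has no limit.
\end{enumerate}
In SCTP, all three statements hold on the same instance for every ILD step size in $(0,r]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:silmd}.
\end{proof}

Larger ILD steps are easily excluded as well. Append to the SCTP instance a disjoint OD pair with two identical routes and $\partial_y\Delta=8/r$ at its equilibrium $y=1/2$. This leaves the leader's gradient unchanged, and under step size $r'$ it adds the eigenvalue $1-2r'/r$, which is below $-1$ when $r'>r$. On the enlarged instance, no pair of constant step sizes makes any solution stable for any $T\le H$.

\section{Conclusions}\label{sec:concl}

Limited anticipation interpolates between two minimization problems, but it does not keep their structure. Transient responses of ILD that cancel at equilibrium can give the perceived gradient any affine shape, separately at each of finitely many horizons. As a result, the model is PPAD-complete, its quality is not monotone in the horizon, and SilMD can fail on a strongly convex SCG.

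These are worst-case results, and they do not contradict the good performance reported on benchmark networks. Our instances have heavy captive traffic and small caps on the decisions, so the attainable savings are a tiny fraction of total travel time. The constants deteriorate with $H$, and we have not tried to optimize them.

Several questions remain. Our reduction uses the upper bounds on $z$ and many OD pairs, and we do not know whether it can dispense with either. It would also be useful to find checkable conditions, satisfied by real networks, under which $F_T$ is monotone at small horizons.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Alon et al.(1995)]{alon1995} Alon, N., Feige, U., Wigderson, A., and Zuckerman, D. (1995). Derandomized graph products. \emph{Computational Complexity}, 5:60--75.
\bibitem[Anagnostides et al.(2026)]{anagnostides2026} Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., and Yan, J. (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
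\bibitem[Bernasconi et al.(2024)]{bernasconi2024} Bernasconi, M., Castiglioni, M., Celli, A., and Farina, G. (2024). On the role of constraints in the complexity of min-max optimization. arXiv preprint.
\bibitem[Chen et al.(2009)]{chen2009} Chen, X., Deng, X., and Teng, S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3).
\bibitem[Debreu(1974)]{debreu1974} Debreu, G. (1974). Excess demand functions. \emph{Journal of Mathematical Economics}, 1:15--21.
\bibitem[Deligkas et al.(2022)]{deligkas2022} Deligkas, A., Fearnley, J., Hollender, A., and Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}. arXiv:2209.15149.
\bibitem[Downs(1962)]{downs1962} Downs, A. (1962). The law of peak-hour expressway congestion. \emph{Traffic Quarterly}, 16:393--409.
\bibitem[Etessami and Yannakakis(2010)]{etessami2010} Etessami, K. and Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. \emph{SIAM Journal on Computing}, 39(6):2531--2597.
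\bibitem[Fisk(1984)]{fisk1984} Fisk, C. S. (1984). Game theory and transportation systems modelling. \emph{Transportation Research Part B}, 18:301--313.
\bibitem[Friesz and Harker(1985)]{friesz1985} Friesz, T. L. and Harker, P. T. (1985). Properties of the iterative optimization-equilibrium algorithm. \emph{Civil Engineering Systems}, 2(3):142--154.
\bibitem[Gairing et al.(2017)]{gairing2017} Gairing, M., Harks, T., and Klimm, M. (2017). Complexity and approximation of the continuous network design problem. \emph{SIAM Journal on Optimization}, 27(3):1554--1582.
\bibitem[Griesbach et al.(2025)]{griesbach2025} Griesbach, S. M., Harks, T., Klimm, M., Markl, M., and Warode, P. (2025). Carbon pricing in traffic networks. arXiv:2508.09280.
\bibitem[Hoefer et al.(2008)]{hoefer2008} Hoefer, M., Olbrich, L., and Skopalik, A. (2008). Taxing subnetworks. In \emph{WINE}.
\bibitem[Klimm and Warode(2020)]{klimm2020} Klimm, M. and Warode, P. (2020). Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians. In \emph{SODA}.
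\bibitem[Li et al.(2022)]{li2022} Li, J., Yu, J., Wang, Q., Liu, B., Wang, Z., and Nie, Y. (2022). Differentiable bilevel programming for Stackelberg congestion games. arXiv:2209.07618.
\bibitem[Li et al.(2023)]{li2023} Li, J., Yu, J., Liu, B., Wang, Z., and Nie, Y. (2023). Achieving hierarchy-free approximation for bilevel programs with equilibrium constraints. arXiv:2302.09734.
\bibitem[Liu et al.(2022)]{liu2022} Liu, B., Li, J., Yang, Z., Wai, H.-T., Hong, M., Nie, Y., and Wang, Z. (2022). Inducing equilibria via incentives: Simultaneous design-and-play ensures global convergence. In \emph{NeurIPS}.
\bibitem[Lu et al.(2018)]{lu2018} Lu, H., Freund, R. M., and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, 28(1):333--354.
\bibitem[Marcotte(1986)]{marcotte1986} Marcotte, P. (1986). Network design problem with congestion effects: A case of bilevel programming. \emph{Mathematical Programming}, 34:142--162.
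\bibitem[Palaiopanos et al.(2017)]{palaiopanos2017} Palaiopanos, G., Panageas, I., and Piliouras, G. (2017). Multiplicative weights update with constant step-size in congestion games: Convergence, limit cycles and chaos. In \emph{NIPS}.
\bibitem[Shaban et al.(2019)]{shaban2019} Shaban, A., Cheng, C.-A., Hatch, N., and Boots, B. (2019). Truncated back-propagation for bilevel optimization. In \emph{AISTATS}.
\end{thebibliography}
\end{small}

\appendix
\numberwithin{equation}{section}

\section{Proofs in Section~\ref{sec:real}}

\subsection{Proof of Lemma~\ref{lm:gadget}}\label{app:gadget}

Write $C=\diag(\sigma_1,\sigma_2)$ with $\sigma_k=y_k^*(1-y_k^*)$, so that $Q=I-\lambda CJ$. By \eqref{eq:geq}, the derivatives of $\lambda\xi^*$ in $\pi_i$ and $\pi_j$ are $-e_2$ and $(1,-1)^\top=J^{-1}e_1$. Lemma~\ref{lm:lin} gives
\[
f_{T,1}=(Q^T)_{12},\qquad f_{T,2}=\big((I-Q^T)J^{-1}\big)_{11}.
\]
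Both are polynomials in $(\lambda,\sigma_1,\sigma_2)$ that vanish at $\lambda=0$ and have degree at most $T$ in $\lambda$. Up to sign, their coefficients of $\lambda^T$ are $((CJ)^T)_{12}$ and $((CJ)^{T-1}C)_{11}$. Since $J$ has positive entries, these are nonzero polynomials in $(\sigma_1,\sigma_2)$ with nonnegative coefficients, and they are divisible by $\sigma_1$. They and their $\sigma_1$-derivatives are therefore positive whenever $\sigma_1,\sigma_2>0$.

At $\pi=0$ we have $(\sigma_1,\sigma_2)=(2/9,1/4)$ for both skews, which proves (i). There, $\partial\sigma_1/\partial\pi_i=0$ and $\partial\sigma_1/\partial\pi_j=s/\lambda$ by \eqref{eq:geq}, while $\nabla\sigma_2=0$ because $\bar y_2=1/2$. This proves (ii), with $R_T=\lambda^{-1}\partial_{\sigma_1}f_{T,1}$ and $S_T=\lambda^{-1}\partial_{\sigma_1}f_{T,2}$.

Finally, the share of pair~1 after $T$ steps is smooth in $(\lambda,y,\pi)$. At $\lambda=0$ and $\pi_j=0$ it equals
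\begin{equation}\label{eq:slow}
\frac{y_1}{y_1+(1-y_1)e^{T\pi_i}}.
\end{equation}
The second derivative of this expression at $\pi_i=0$ is $T^2y_1(1-y_1)(1-2y_1)$, which proves (iii). \qed

\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

We build the network, compare it with an idealized model, choose the weights in that model, and transfer the conclusions back. Three rational constants are chosen in this order: a small speed $\lambda_*$, a large weight $W$, and a small $\eta$. Constants in $O(\cdot)$ may depend on $\alpha,H,m$ and on the constants already chosen, but never on $n$, $\eta$ or the targets $A_T,b_T$. Put
\[
\theta=\eta z,\qquad N=\eta^{-4},\qquad D=1\ \text{ in SCTP},\qquad D=\eta^{-2}\ \text{ in CNDP}.
\]

\subsubsection{The network}

The network has $n$ node-disjoint gates. We also allow the index $0$ in a gadget's type. It denotes a zero-cost link private to that gadget, with $\pi_0=0$. Let $\lambda_\ell=1/(\ell+1)$. We install four groups of gadgets:
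\begin{enumerate}
\item[I.] for each $j$, single gadgets of type $(0,j)$ and skew $1/3$, with speeds $\lambda_0,\dots,\lambda_H$;
\item[II.] for each ordered pair of neighbors $(i,j)$, twin pairs of type $(i,j)$, with speeds $\lambda_1,\dots,\lambda_H$;
\item[III.] for each $j$, twin pairs of type $(0,j)$, with speeds $\lambda_1,\dots,\lambda_H$;
\item[IV.] for each $i$, one twin pair of type $(i,0)$, with speed $\lambda_*$ and weight $W$.
\end{enumerate}
Each gate meets $O(1)$ gadgets. The remaining weights, chosen below, will be $O(1)$.

A gadget of type $(i,j)$ has its own two origins, its own destination, and its own tail nodes for $\mathsf S,\mathsf P,\mathsf B$. These three links end at the tail of gate $i$, the tail of gate $j$, and the destination, respectively. Constant-time connectors join origin~1 to the tails of $\mathsf S$ and $\mathsf P$, and origin~2 to the tails of $\mathsf S$ and $\mathsf B$. Zero-time links join the heads of the two gates to the destination. Destinations have no outgoing links, so the network is acyclic and the routes are exactly those listed in Section~\ref{sec:gadget}.

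A link of \emph{slope} $\mu$ and \emph{load} $X$ is a BPR link with capacity $X$ and free-flow time $\mu X/(0.15\alpha)$. Its endpoints form a captive OD pair, whose demand makes the link flow equal to $X$ at $y=\bar y$. We assign
\[
(\mu,X)=(\lambda,\,N)\ \text{ to }\mathsf S,\qquad(\lambda,\,N-D\tau)\ \text{ to }\mathsf P,\qquad(\lambda/N,\,N^2)\ \text{ to }\mathsf B .
\]
In SCTP, gate $i$ has zero travel time and toll $\theta_i$. In CNDP, it has slope $1/D$ and load $D$, and its capacity is raised by $D\theta_i$ at cost $(D\theta_i)^2/D$. All captive demands are positive for small $\eta$. Every route of a gadget has its own connector, so we can choose nonnegative connector times that give $\Delta(\bar y;0)=0$.

\subsubsection{Comparison with the idealized model}

Define $\pi$, $\psi$ and $\kappa$ by
\begin{center}
\begin{tabular}{lccc}
\toprule
& $\pi(\theta_i)$ & $\psi(\theta_i)$ & $\kappa$\\
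\midrule
SCTP & $\theta_i$ & $0$ & $\alpha+1$\\
CNDP & $((1+\theta_i)^{-\alpha}-1)/\alpha$ & $\pi(\theta_i)+\theta_i^2$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In both cases $\pi(0)=0$ and $\pi'(0)^2=1$. The idealized model, marked by hats, has the cost differences $\hat\Delta$ of \eqref{eq:gadget} with $\pi_i=\pi(\theta_i)$, and the leader's cost
\begin{equation}\label{eq:lhat}
\hat l(y;\theta)=\sum_{\text{gadgets}}\Big(\tau\lambda\xi_1+\frac{\kappa\lambda}2\,\xi^\top J\xi\Big)+\sum_{i=1}^n\psi(\theta_i).
\end{equation}
Call a family of functions \emph{local} if each member depends on $O(1)$ variables and each variable occurs in $O(1)$ members.

\begin{lemma}\label{lm:close}
The components of $\Delta-\hat\Delta$ form a local family, and $l/D-\hat l$ is a constant plus the sum of a local family. Every member of these families is $O(\eta^2)$ in the $C^4$ norm on the unit cube in $(y,\theta)$.
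\end{lemma}
\begin{proof}
Let $\bar u$ be a link's travel time at $(\bar y;0)$, and let $x=O(1)$ be the change in its flow. On a link of slope $\mu$ and load $X$, the binomial expansion gives
\begin{align*}
u&=\bar u+\mu x+O(\mu/X),\\
(X+x)\,u&=\text{const}+\bar ux+\mu Xx+\tfrac{\alpha+1}{2}\mu x^2+O(\mu/X).
\end{align*}
On a gate in CNDP it gives
\[
u=\bar u+\pi(\theta_i)+O(1/D),\qquad (D+x)\,u=\text{const}+\bar ux+D\pi(\theta_i)+O(1).
\]
The derivatives of the remainders obey the same bounds. On $\mathsf S,\mathsf P,\mathsf B$ we have $x=\xi_1+\xi_2$, $-\xi_1$ and $-\xi_2$, which yields the claim for $\Delta$.

The terms $\bar ux$, summed over all links including connectors, cancel because $\Delta(\bar y;0)=0$. Within a gadget, the terms $\mu Xx$ add up to
\[
\lambda N(\xi_1+\xi_2)-\lambda(N-D\tau)\xi_1-\lambda N\xi_2=D\tau\lambda\xi_1 .
\]
The quadratic terms add up to $\frac{\alpha+1}2\lambda\,\xi^\top J\xi+O(1/N)$. Now add the expansion costs and divide by $D$. In CNDP this makes the quadratic terms $O(\eta^2)$.
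\end{proof}

From now on we divide $l$ by $D$ and differentiate with respect to $\theta$, unless stated otherwise.

\subsubsection{Choice of the weights}

We choose the weights so that, for $1\le T\le H$,
\begin{equation}\label{eq:targets}
\nabla\hat l^*(0)=-\one,\qquad\hat F_T(0)=\eta b_T,\qquad\nabla\hat F_T(0)=A_T,\qquad\nabla_\theta^2\hat g^{(T)}(\bar y;0)\succeq2I .
\end{equation}
Idealized gadgets evolve independently of each other and of the weights, so their contributions add. By \eqref{eq:geq} and Lemma~\ref{lm:gadget}, the weighted terms of a twin pair of type $(i,j)$ contribute nothing to $\hat l^*$ or $\hat F_T(0)$. To $\nabla\hat F_T(0)$ they contribute
\begin{equation}\label{eq:twin}
\tfrac23\,\tau\,\big(R_T(\lambda)e_i+S_T(\lambda)e_j\big)e_j^\top,\qquad\text{where }e_0=0 .
\end{equation}
The terms involving $\pi''(0)$ cancel between the twins by Lemma~\ref{lm:gadget}(i). The quadratic terms in \eqref{eq:lhat} contribute nothing to $\nabla\hat l^*(0)$ or $\hat F_T(0)$. Their contribution to $\nabla\hat F_T(0)$ is independent of the weights, and is supported on the diagonal and on pairs of neighbors.

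We use three times the fact that polynomials of degrees $0,1,\dots,k$, evaluated at $k+1$ distinct points, form an invertible matrix.

\emph{Group I.} The first two conditions in \eqref{eq:targets} read, for each $j$,
\[
\psi'(0)+\pi'(0)\sum_{\ell=0}^H\tau_\ell=-1,\qquad
\psi'(0)+\pi'(0)\sum_{\ell=0}^H\tau_\ell P_T(\lambda_\ell)=\eta\,b_{T,j}\quad(1\le T\le H).
\]
This system has a unique solution because $\deg P_T=T$.

\emph{Group II.} For neighbors $i,j$, the $(i,j)$ entry of $\nabla\hat F_T(0)$ is a known number plus $\frac23\sum_{\ell=1}^H\tau_\ell R_T(\lambda_\ell)$, where the sum runs over the twin pairs of type $(i,j)$. Since $\deg R_T=T-1$, we can make it equal to $(A_T)_{ij}$ for all $T$ at once. The other off-diagonal entries are zero.

\emph{Group III.} The $(j,j)$ entry is now a known number plus $\frac23\sum_{\ell=1}^H\tau_\ell S_T(\lambda_\ell)$. We make it equal to $(A_T)_{jj}$ in the same way. By \eqref{eq:twin}, no other entry changes.

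\emph{Group IV.} For type $(i,0)$ the matrix \eqref{eq:twin} vanishes. The preceding weights are therefore independent of $W$, and they are $O(1)$ uniformly in $\eta\le1$. By Lemma~\ref{lm:gadget}(iii),
\[
\nabla^2_\theta\hat g^{(T)}(\bar y;0)=W\lambda_*\big(\tfrac4{27}T^2+O(\lambda_*)\big)I+E_T ,
\]
where $E_T$ is independent of $W$ and $\|E_T\|=O(1)$. We take $\lambda_*$ so small that the bracket is positive for all $T\le H$, and then take $W$ large. This establishes \eqref{eq:targets}.

We also have $\nabla^2\hat l^*(0)\succeq2I$. In SCTP, $\hat l^*$ is a linear function plus convex quadratics, and a gadget of type $(0,j)$ supplies the term $\kappa\theta_j^2/(2\lambda)$, with $\kappa/\lambda\ge2$. In CNDP, $\psi'(0)=-1$, so the Group~I weights sum to zero for each $j$. Hence $\hat l^*=\sum_i\psi(\theta_i)$, and $\psi''\ge2$.

All weights solve rational linear systems of constant size, so the construction takes polynomial time.

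\subsubsection{Transfer to the network}

Let $\theta,\theta'\in[0,\eta]^n$. Let $\mathcal J=\partial_y\hat\Delta$, the block-diagonal matrix with blocks $\lambda J$. The eigenvalues of $J$ are $(3\pm\sqrt5)/2\in(1/3,3)$, and $\|\mathcal J^{-1}\|=O(1)$.

\emph{Property (a).} By Lemma~\ref{lm:close}, the map
\[
y\mapsto y-\mathcal J^{-1}\Delta(y;\theta)=\hat y^*(\theta)-\mathcal J^{-1}(\Delta-\hat\Delta)(y;\theta)
\]
is an $\ell_\infty$-contraction of the unit cube into an $O(\eta^2)$-neighborhood of $\hat y^*(\theta)=\bar y+O(\eta)$. Its fixed point $y^*(\theta)$ is an interior WE.

The vector $\Delta$ is the gradient of the Beckmann potential $B$, the sum of the integrals of the link costs. The Hessian $\mathcal J+O(\eta^2)$ of $B$ has its spectrum in $(0,3)$, so the WE is unique. ILD with step size $\beta\le1$ is mirror descent on $B$ for the negative entropy $\varphi$. As $\nabla^2\varphi\succeq4I$, the function $\varphi/\beta-B$ is convex. Under this condition, the mirror descent iterates satisfy $B(y^t)-B(y^*)\le \mathrm{KL}(y^*,y^0)/(\beta t)$, where $\mathrm{KL}$ is the Bregman divergence of $\varphi$ \citep[Theorem~3.1]{lu2018}. Hence $y^t\to y^*$.

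\emph{Properties (c) and (d).} The function $g^{(T)}$ arises from at most $H$ compositions of local maps with bounded derivatives. By the chain rule and Lemma~\ref{lm:close}, the components of $\nabla_\theta g^{(T)}$ form a local family, are $O(1)$ in $C^2$, and are $O(\eta^2)$-close in $C^1$ to those of $\nabla_\theta\hat g^{(T)}$. Moreover,
\[
\nabla y^*(\theta)=-(\partial_y\Delta)^{-1}\partial_\theta\Delta=\nabla\hat y^*(0)+O(\eta)
\]
in the norm $\|\cdot\|$. Since $\nabla F_T=\partial^2_{\theta\theta}g^{(T)}+\partial^2_{\theta y}g^{(T)}\,\nabla y^*$, we obtain from \eqref{eq:targets}
\begin{gather*}
\|F_T(0)-\eta b_T\|_\infty=O(\eta^2),\qquad\|\nabla F_T(\theta)-A_T\|=O(\eta),\\
\nabla_\theta^2g^{(T)}(y^*(\theta);\theta')\succeq(2-O(\eta))I .
\end{gather*}
Thus $F_T(\eta z)=\eta(A_Tz+b_T)+O(\eta^2)$. We take $D\eta^2$ as the unit of the leader's original cost. Gradients in $z$ are then the gradients above divided by $\eta$, and second derivatives are unchanged. This gives (c) and (d) for small $\eta$.

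\emph{Property (b).} Let $a=(\partial_y\Delta)^{-1}\nabla_yl$ at $(y^*(\theta);\theta)$, and put $\mathcal L=l-\langle a,\Delta\rangle$ with $a$ held fixed. Then $l^*=\mathcal L(y^*(\cdot);\cdot)$, and $\nabla_y\mathcal L=0$ at the given point. Consequently,
\[
\nabla l^*=\nabla_\theta\mathcal L,\qquad\nabla^2l^*=Z^\top(\nabla^2\mathcal L)Z,\qquad Z=\begin{pmatrix}\nabla y^*\\ I\end{pmatrix}.
\]
The vectors $a$ and $\nabla_\theta\mathcal L$ (in $\ell_\infty$) and the matrices $Z$ and $\nabla^2\mathcal L$ (in $\|\cdot\|$) are $O(1)$, and are within $O(\eta)$ of their idealized values at $\theta=0$. Hence $\nabla l^*=-\one+O(\eta)$ and $\nabla^2l^*\succeq(2-O(\eta))I$, which gives the two bounds after rescaling. In CNDP, $\partial_{\theta_i}l=\psi'(\theta_i)+O(\eta^2)<0$ for every $y$, so $\one$ is the only best response when $T=0$.

\emph{Property (e).} Let $y$ be an $\varepsilon$-WE. Among the gadgets, choose one whose block of $y-y^*$ has the largest Euclidean norm $d$. On that block, the $\varepsilon$-WE condition gives $\langle\Delta(y),y-y^*\rangle\le2\varepsilon$, while $\Delta(y)=\lambda J(y-y^*)+O(\eta^2d)$. Hence $(\lambda/3-O(\eta^2))d^2\le2\varepsilon$, and $\|y-y^*\|_\infty=O(\sqrt\varepsilon)$. For every step size at most $1$, the components of $\nabla_\theta g^{(T)}$ are local with bounded derivatives. This gives (e) with $L=O(1/\eta)$. \qed

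\section{Proofs in Section~\ref{sec:complex}}

\subsection{Proof of Theorem~\ref{thm:ppad}}\label{app:ppad}

\emph{Membership.} Let $V=(\nabla_zg^{(T)},c)$ on the polytope $\gZ\times\gP$. With unary data, route costs are polynomially bounded, so the denominators in \eqref{eq:ild} are at least $2^{-\mathrm{poly}}$. Hence $V$ and its Lipschitz constant are at most $2^{\mathrm{poly}}$. Replacing the exponential by a Taylor polynomial of sufficiently large polynomial degree changes $V$ by an exponentially small amount and makes it exactly computable.

For a polynomial-time computable self-map of a polytope with Lipschitz constant $2^{\mathrm{poly}}$, finding a point that moves by at most $\varepsilon'$, given in binary, is in PPAD \citep{etessami2010}. Apply this to $v\mapsto\Pi(v-V(v))$. By the projection inequality, such a point satisfies
\[
\langle V(v),v-v'\rangle\le\varepsilon'\big(\|V(v)\|_2+\operatorname{diam}(\gZ\times\gP)\big)\quad\text{for all }v'\in\gZ\times\gP .
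\]
Take $\varepsilon'$ exponentially small. Varying one coordinate of $z$ or one OD pair at a time shows that $v$ is an $\varepsilon$-solution.

\emph{Hardness.} An instance of \textsc{Pure-Circuit} has nodes $1,\dots,n$ and a set of constraints, each on three distinct nodes. Every node is an output of exactly one constraint. The task is to assign values in $\{0,1,\bot\}$ that satisfy all constraints, which are of two kinds.
\begin{itemize}
\item \textsf{NOR}, with inputs $i,j$ and output $k$. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item \textsf{PURIFY}, with input $i$ and outputs $j,k$. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
The problem is PPAD-complete, even when the graph joining inputs to outputs has total degree at most four \citep[Theorem~2.1 and Remark~2]{deligkas2022}. Define an affine field $\Phi(z)=Az+b$ by
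\[
\Phi_k=z_i+z_j-\tfrac12\quad\text{for \textsf{NOR}},\qquad
\Phi_j=\tfrac14-z_i,\quad\Phi_k=\tfrac34-z_i\quad\text{for \textsf{PURIFY}}.
\]
Apply Theorem~\ref{thm:real} with $m=4$, $\delta=1/32$ and $(A_T,b_T)=(A,b)$ for all $T\le H$. Each number in the instance is determined by the entries of $A$ and $b$ around one node, so the numbers come from a fixed finite set. The change of unit in the theorem affects $\varepsilon$ only by a constant factor.

Choose $\varepsilon\le1/128$ with $L\sqrt\varepsilon\le1/32$, and let $(z,p)$ be an $\varepsilon$-solution for some $T\le H$. By (d) and (e), $\nabla_zg^{(T)}(p;z)$ is within $1/16$ of $\Phi(z)$ in each coordinate. Give node $k$ the value $0$ if $z_k\le1/8$, the value $1$ if $z_k\ge7/8$, and $\bot$ otherwise. If $\Phi_k\ge1/8$, Definition~\ref{def:sol} gives $z_k\le16\varepsilon\le1/8$, so $k$ has value $0$. Likewise, $\Phi_k\le-1/8$ forces the value $1$.

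For \textsf{NOR}, two inputs of value $0$ give $\Phi_k\le-1/4$, and an input of value $1$ gives $\Phi_k\ge3/8$. For \textsf{PURIFY}, an input of value $0$ gives $\Phi_j,\Phi_k\ge1/8$, and an input of value $1$ gives $\Phi_j,\Phi_k\le-1/8$. For any input, either $z_i\ge1/2$ and $\Phi_j\le-1/4$, or $z_i<1/2$ and $\Phi_k>1/4$. Thus all constraints hold.

In SCTP with step size $\beta r$ and tolerance $\beta^2\varepsilon$, divide the gradient by the factor $\omega\ge\beta$ of Lemma~\ref{lm:mix}. The quotient is within $\delta+L\beta\sqrt\varepsilon/\omega\le1/16$ of $\Phi$, and it satisfies the inequality in Definition~\ref{def:sol} with tolerance $\beta^2\varepsilon/\omega\le\varepsilon$. The same decoding applies. \qed

\subsection{Proof of Corollary~\ref{cor:np}}\label{app:np}

For every constant factor there is an $m$ such that approximating the independence number within that factor is NP-hard on graphs of maximum degree $m$ \citep{alon1995}. Apply Theorem~\ref{thm:real} with $H=T$ and $\delta=1/4$, taking at every horizon the adjacency matrix of such a graph and the vector $-\frac14\one$. By (b), the saving at $z$ is within a factor $1\pm1/4$ of $\sum_iz_i/\eta$. It therefore suffices to show that the largest value of $\sum_iz_i$ over equilibria is the independence number.

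By (c) and (d), the indicator vector of a maximum independent set is an equilibrium design. Conversely, at any equilibrium, $z_i>0$ implies $F_{T,i}(z)\le0$ and hence $\sum_{j\sim i}z_j\le1/2$. If such an $i$ has a neighbor $j$ with $z_j>0$, the same inequality at $j$ gives $z_i\le1/2$. In either case $z_i+\sum_{j\sim i}z_j\le1$.

We finish with the weighted Caro--Wei argument. Give each $i$ with $z_i>0$ an independent exponential clock of rate $z_i$. The vertices that ring before all their neighbors form an independent set, whose expected size is
\[
\sum_{i:\,z_i>0}\frac{z_i}{z_i+\sum_{j\sim i}z_j}\ \ge\ \sum_iz_i .
\]
Hence $\sum_iz_i$ is at most the independence number. \qed

\section{Proof of Theorem~\ref{thm:silmd}}\label{app:silmd}

Apply the construction of Appendix~\ref{app:real} with $\delta=1/200$ and, at every horizon, the field $A(z-z^\circ)$, where
\[
A=\begin{pmatrix}-1/4&1\\-1&-1/4\end{pmatrix},\qquad z^\circ=\begin{pmatrix}1/2\\1/2\end{pmatrix}.
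\]
We remain free to decrease $\lambda_*$, then increase $W$, and then decrease $\eta$.

Let the ILD step size be $\beta\in(0,1]$, with $\beta=1$ in CNDP, and put $\omega=1-(1-\beta)^T$. Let $\Gamma$ be the gradient of $g^{(T)}$ in the decision, divided by $\omega$. We absorb the factor $\omega$ into the leader's step size. By Lemma~\ref{lm:mix}, the field $F=\Gamma(y^*(\cdot);\cdot)$ satisfies (d).

In SCTP, both $\nabla_\theta g^{(T)}$ and $h^{(T)}(y;\theta)-y$ vanish at $\beta=0$. Their quotients by $\omega$ are thus smooth for $\beta\in[0,1]$. By Lemma~\ref{lm:close}, these quotients are bounded in $C^2$ and are $O(\eta^2)$-close in $C^1$ to their idealized counterparts, uniformly in $\beta$.

Put $U=(I-\partial_yh^{(T)})/\omega$, and let $\bar C=\diag(\bar y_w(1-\bar y_w))$. The idealized value $\hat U$ of $U$ at $(\bar y;0)$ is self-adjoint for the norm $|\xi|_*=\|\bar C^{-1/2}\xi\|_2$. Its eigenvalues are
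\begin{equation}\label{eq:U}
\frac{1-(1-\beta x)^T}{\omega}\in\Big[\frac xT,\ \frac1\omega\Big],
\end{equation}
where $x\in(0,1)$ ranges over the eigenvalues of $\bar C\mathcal J$.

\subsection{Uniqueness}

Write $w=z-z^\circ$, and consider a $0$-solution with $w_1=1/2$. The second component of $F$ is at most $-3/8+\delta<0$, so $w_2=1/2$. The first component is then at least $3/8-\delta>0$, which forces $w_1=-1/2$, a contradiction. Since $A$ commutes with quarter turns, the other sides of the square are excluded in the same way.

Every $0$-solution is therefore an interior zero of $F$. The singular values of $A$ exceed $1$ and $\|\nabla F-A\|_2\le\delta$, so $F$ is injective. This proves (i), and (d) also gives $\|\tilde z-z^\circ\|_2\le\sqrt2\,\delta<1/128$.

\subsection{Constant step sizes}

We work in the variable $\theta$, which only rescales $\rho$. Put $\vartheta=\theta-\eta\tilde z$ and $q=y-y^*(\theta)$. Evaluate $G=\partial_y\Gamma$, $Y=\nabla y^*$, $U$ and $\nabla F$ at the solution. The linearization of \eqref{eq:silmd} is
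\[
\vartheta^+=\vartheta-\rho\,(\nabla F\,\vartheta+Gq),\qquad q^+=q-\omega Uq-Y(\vartheta^+-\vartheta).
\]
For complex $\zeta$ near $0$, let $K(\zeta)=-G(\zeta I+U)^{-1}Y$. Substituting $q=-\zeta(\zeta I+U)^{-1}Y\vartheta$ shows that $1+\omega\zeta$ is an eigenvalue whenever
\begin{equation}\label{eq:char}
\det\Big(\zeta\big(\tfrac\omega\rho I+K(\zeta)\big)+\nabla F\Big)=0 .
\end{equation}
It suffices to find a root with positive real part.

In the idealized model at $(\bar y;0)$, only $G$ depends on the weights. By \eqref{eq:U}, the resolvent is bounded on a disc around $0$ that is independent of $W$, $\eta$ and $\beta$. On this disc,
\begin{equation}\label{eq:K}
K(\zeta)=W\chi(\zeta)I+K_0(\zeta),
\end{equation}
where the analytic function $\chi$ is the contribution of the weighted terms of an idealized Group~IV pair of unit weight. The matrix $K_0$ collects the other idealized terms and an error $O(\eta)$. As $\eta$ is chosen after $W$, we may assume that $K_0$ is bounded independently of $W$.

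To find the sign of $\chi(0)$, consider one Group~IV gadget with unit weight and skew $s$. From \eqref{eq:slow}, with $T$ replaced by $\beta T$, and from \eqref{eq:geq}, its blocks are
\[
G=\pi'(0)\lambda_*\frac{\beta T}{\omega}\big(-se_1^\top+O(\lambda_*)\big),\quad
U=\lambda_*\frac{\beta T}{\omega}\big(\bar CJ+O(\lambda_*)\big),\quad
Y=-\frac{\pi'(0)}{\lambda_*}e_2 ,
\]
as $\lambda_*\to0$, uniformly in $\beta$. Since $e_1^\top J^{-1}\bar C^{-1}e_2=-4$, we get $-GU^{-1}Y=(4s+O(\lambda_*))/\lambda_*$. For the twin pair, $\chi(0)=(8/3+O(\lambda_*))/\lambda_*$, which is at least $1$ for small $\lambda_*$.

Now put $M=\omega/\rho+W\chi(0)\ge W$ and $\zeta=\nu/M$ with $|\nu|\le2$. Then $W|\chi(\zeta)-\chi(0)|$ is bounded independently of $W$, $\rho$ and $\beta$. By \eqref{eq:K}, equation \eqref{eq:char} becomes
\[
\det\big(\nu I+A+E(\nu)\big)=0,
\]
where $E$ is analytic and $\|E(\nu)\|_2\le\delta+\text{const}/W<1/8$ for large $W$.

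The matrix $-A$ is normal, with eigenvalues $1/4\pm\mathrm i$. On the circle $|\nu-1/4-\mathrm i|=1/8$ we thus have $\|(\nu I+A)^{-1}\|_2=8$, so $\det(\nu I+A+tE(\nu))\neq0$ there for all $t\in[0,1]$. By the argument principle, the equation has a root inside the circle. This root has positive real part, which proves (ii).

\subsection{Small step sizes}

We return to the variable $z$. By \eqref{eq:U} and the $C^1$ comparison, $h^{(T)}(\cdot;z)$ is a contraction for $|\cdot|_*$ on a ball around $\bar y$ whose radius is independent of $\eta$ and $\beta$. Every $y^*(z)$ is within $O(\eta)$ of $\bar y$. Hence there are $d_0>0$, $\gamma<1$ and $L'$ such that the errors $d^t=|y^t-y^*(z^t)|_*$ obey
\begin{equation}\label{eq:track}
d^{t+1}\le\gamma\,d^t+L'\|z^{t+1}-z^t\|_2\qquad\text{whenever }d^t\le d_0 .
\end{equation}
By (d), we may shrink $d_0$ so that $d^t\le d_0$ implies $\|\Gamma(y^t;z^t)-Aw^t\|_2\le1/64$.

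If the leader stayed at $z=0$, property (a) would give $d^{t_0}<d_0$ for some $t_0$. By continuity, the same holds for all sufficiently small $\bar\rho$, with $\|w^t\|_2\ge1/8$ for $t\le t_0$. Since $\Gamma$ is bounded, we may also assume that every move of the leader has length at most $\min\{1/8,(1-\gamma)d_0/L'\}$ before projection. Then \eqref{eq:track} gives $d^t\le d_0$ for all $t\ge t_0$.

Suppose $t\ge t_0$ and $\|w^t\|_2\ge1/8$. If $\|w^t\|_2>1/4$, then $\|w^{t+1}\|_2\ge1/8$ by the bound on the moves. Otherwise the projection is inactive, and
\[
\langle w^t,\Gamma(y^t;z^t)\rangle\le-\tfrac14\|w^t\|_2^2+\tfrac1{64}\|w^t\|_2<0 ,
\]
so $\|w^{t+1}\|_2\ge\|w^t\|_2$. By induction, $\|w^t\|_2\ge1/8$ for all $t$, and $\|z^t-\tilde z\|_2\ge1/8-1/128>1/10$.

Finally, suppose $\sum_t\rho_t=\infty$ and $z^t\to z^\infty$. Then $d^t\to0$ by \eqref{eq:track}, so $\Gamma(y^t;z^t)\to F(z^\infty)$. If the $i$-th component of $F(z^\infty)$ were positive while $z_i^\infty>0$, then $z_i^t$ would eventually drop by at least a fixed multiple of $\rho_t$ in each iteration, which is impossible. The case of a negative component is symmetric. Thus $z^\infty$ gives a $0$-solution, so $z^\infty=\tilde z$, contradicting the distance bound. This proves (iii). \qed

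\end{document}
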